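# Efficient learning equilibrium: a short existence proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Brafman and Tennenholtz proved that repeated games with unknown payoffs and perfect monitoring have an *efficient learning equilibrium* (ELE). We give a short proof of this theorem. The first play of each joint action is accounted for separately, after which one best-response inequality handles every deviation. With $k$ actions per player and payoffs in $[0,1]$, no deviation gains more than $k^2$ in expected total payoff, at any horizon. The same argument gives the high-probability guarantee and the existence of a Pareto-ELE. It also applies to any number of players, without communication among them.

*Keywords:* Learning equilibrium; Repeated games; Perfect monitoring; Multi-agent learning

## 1. Introduction

An agent that learns among self-interested agents cannot count on the others to run the algorithms recommended to them. Brafman and Tennenholtz [5] therefore proposed to treat learning algorithms as strategies. Their notion of efficient learning equilibrium makes two demands, each to be met in every game and after polynomially many iterations:

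1. *Value*: Agents who follow the algorithms earn almost the payoffs of a Nash equilibrium of the unknown game.
2. *Stability*: An agent who alone switches to another algorithm gains almost nothing.

Their main theorem says that both demands can be met when all actions and payoffs are observed. The first is easy, since the players can try every joint action and then play an equilibrium. The difficulty lies in the second. A deviator may obstruct the exploration, and must then be restrained by a player who does not know the game.

The proof in [5] adapts the analysis of the R-max algorithm [4]. It considers long blocks of iterations and shows, by two concentration arguments, that a block is likely either to punish the deviator or to reveal a new entry of the game. It then balances the block length, the number of blocks and the failure probabilities. Later work on unknown zero-sum games [10,11] suggests another route, through confidence bounds and regret.

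Our observation is that simple accounting suffices. Set aside the payoff from the first play of each joint action. A deviator gains nothing on these payoffs, because by complying it would have collected all of them. What remains at each iteration is a game that both players know exactly: new joint actions pay zero, and old ones pay what they paid before. This game pays no more than the true one, so the deviator can be held to its Nash payoff in it. The argument needs no blocks, no estimate of how fast anything is learned, no detection of deviations, and no case distinction on when a deviation occurs.

Sections 2 and 3 give the notation and the definition. Section 4 proves the theorem, and Appendix A supplies the routine passage from expected to actual payoffs. Section 5 treats Pareto-ELE. Section 6 identifies the ideas taken from earlier work and extends the proof to more players.

## 2. Basic notions

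A two-player game $G$ has a set $A$ of $k$ actions for each player and payoff functions $R_1,R_2:A\times A\to[0,R_{\max}]$. We measure payoffs in units of the constant $R_{\max}$, so they lie in $[0,1]$. To restore the units, replace $\varepsilon$ by $\varepsilon/R_{\max}$ in the horizons below. We write $K=k^2$ for the number of joint actions.

A *mixed action* is a distribution on $A$. Functions on $A\times A$ are extended to independent mixed actions by taking expectations. A pair $(x^*,y^*)$ of mixed actions is a *Nash equilibrium* if

$$R_1(x^*,y^*)=\max_{a\in A}R_1(a,y^*)\qquad\text{and}\qquad R_2(x^*,y^*)=\max_{b\in A}R_2(x^*,b).$$

Every game with finitely many players and actions has a Nash equilibrium in mixed actions [9]. This is the only result of game theory that we use. As in [5], we fix a common rule that selects one equilibrium in each game. We denote the equilibrium selected in $G$ by $(x^*,y^*)$ and its payoffs by $v_1,v_2$.

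## 3. Efficient learning equilibrium: definition

The game $G$ is played at iterations $s=1,2,\dots$ by players who initially know $A$ but not $R_1$ or $R_2$. Under *perfect monitoring*, both see the joint action $(a_s,b_s)$ and both of its payoffs after each iteration. A *policy* maps histories of these observations to mixed actions. Given the history, the players randomize independently.

For a profile $(\pi,\rho)$ of policies, let $U_i(\pi,\rho,t)$ be player $i$'s expected average payoff over the first $t$ iterations. The dependence on $G$ is suppressed.

The profile is an *efficient learning equilibrium* if for all $\varepsilon,\delta\in(0,1)$ there is a $T$, polynomially bounded in $k$, $1/\varepsilon$ and $1/\delta$, such that the following conditions and their analogues for player 2 hold in every game $G$:

- **(E1)** $U_1(\pi,\rho,t)\ge v_1-\varepsilon$ for all $t\ge T$.
- **(E2)** $U_1(\pi',\rho,t)\le U_1(\pi,\rho,t)+\varepsilon$ for every policy $\pi'$ and all $t\ge T$.
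- **(E3)** For every policy $\pi'$, with probability at least $1-\delta$ under $(\pi',\rho)$,
$$\frac1t\sum_{s=1}^tR_1(a_s,b_s)\le U_1(\pi,\rho,t)+\varepsilon\qquad\text{for all }t\ge T.$$

The definition in [5] has a single deviation condition, which is written for expected payoffs but allows a failure probability $\delta$. We require both of its readings, (E2) and (E3). A deviation that starts at iteration $l$ is assessed in [5] at the times $l+t$ with $t\ge T$, and our conditions cover all of these. The deviating policy may depend on $G$, whereas $\pi$ and $\rho$ may not depend on $G$, $\varepsilon$ or $\delta$.

Letting $t\to\infty$ and then $\varepsilon\to0$ in (E2) shows that no deviation increases $\liminf_t U_1$. Hence such a profile is also an exact *learning equilibrium* in the sense of [5].

## 4. Efficient learning equilibrium: existence

We prove Theorem 1 of [5], with an explicit horizon.

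**Theorem 1.** *Under perfect monitoring, the class of all two-player games with $k$ actions per player has an ELE. One may take*

$$T=\left\lceil \frac{2k^2}{\varepsilon}+\frac{4\ln(1/\delta)}{\varepsilon^2}\right\rceil .$$

Fix a list $c_1,\dots,c_K$ of the joint actions. At iteration $s$, player 2 knows the table

$$B_s(a,b)=\begin{cases}R_1(a,b)&\text{if }(a,b)\text{ was played before iteration }s,\\ 0&\text{otherwise.}\end{cases}$$

**The algorithm** (player 2's policy $\rho$):

> **Explore:** At iteration $s\le K$, play the second coordinate of $c_s$, whatever has happened so far.
>
> **Act:** At iteration $s>K$, if every joint action has been played, so that $G$ is known, play $y^*$. Otherwise play a mixed action $y$ that minimizes $\max_a B_s(a,y)$.

The minimum exists by compactness, and ties are broken by a fixed rule. Player 1's policy $\pi$ is the mirror image: it uses the first coordinates of the list, the mixed action $x^*$, and the table of player 2's payoffs. On histories that no game could produce, both policies are arbitrary.

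**Claim 1.** *For every game $G$, every policy $\pi'$ and every $t\ge K$,*

$$U_1(\pi,\rho,t)\ge v_1-\frac Kt\qquad\text{and}\qquad U_1(\pi',\rho,t)\le U_1(\pi,\rho,t)+\frac Kt .$$

**Proof.** Let $S=\sum_{a,b}R_1(a,b)$. Under $(\pi,\rho)$, each joint action is played once and then $(x^*,y^*)$ is played forever. Hence

$$t\,U_1(\pi,\rho,t)=S+(t-K)v_1, \tag{1}$$

which gives the first inequality.

Now let player 1 use $\pi'$. At every iteration $s>K$, player 2's mixed action $y_s$ satisfies

$$\max_aB_s(a,y_s)\;\le\;\max_aB_s(a,y^*)\;\le\;\max_aR_1(a,y^*)\;=\;v_1. \tag{2}$$

The first step holds because $y_s$ is either $y^*$ or a minimizer, the second because $B_s\le R_1$ entrywise, and the third because $(x^*,y^*)$ is an equilibrium. Given the past, $B_s$ is fixed and $b_s$ is drawn from $y_s$ independently of $a_s$. Thus $D_s=B_s(a_s,b_s)-v_1$ has conditional expectation at most $0$.

The payoff $R_1(a_s,b_s)$ equals $B_s(a_s,b_s)$ except at the first play of a joint action, and all first plays together pay at most $S$. Using $B_s\le1$ for $s\le K$, and then (1), we obtain along every play

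$$\sum_{s=1}^tR_1(a_s,b_s)\;\le\;S+K+\sum_{s=K+1}^tB_s(a_s,b_s)\;=\;t\,U_1(\pi,\rho,t)+K+\sum_{s=K+1}^tD_s. \tag{3}$$

Taking expectations and dividing by $t$ gives the second inequality. □

**Proof of Theorem 1.** Claim 1 gives (E1) and (E2) as soon as $t\ge K/\varepsilon$. Condition (E3) follows from (3) and the tail bound of Lemma A.1, with $C=K$. The argument for player 2 is symmetric. □

As in [5], efficiency refers to the number of iterations. In terms of computation, each player finds at most one Nash equilibrium and solves at most $K$ linear programs, one for each distinct table.

## 5. Pareto-ELE

The second existence theorem of [5] allows side payments. After the actions of an iteration, each player may pay the other a non-negative amount that depends on the history. Payments are observed, and a player's utility is its payoff plus what it receives, less what it pays.

Let $m=\max_{a,b}\bigl(R_1(a,b)+R_2(a,b)\bigr)$. A *Pareto-ELE* is defined like an ELE, with utilities in place of payoffs and with (E1) replaced by

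$$U_1(\pi,\rho,t)+U_2(\pi,\rho,t)\ge m-\varepsilon\qquad\text{for all }t\ge T.$$

**Theorem 2** (Theorem 4 of [5])**.** *Under perfect monitoring, the class of all two-player games with $k$ actions per player has a Pareto-ELE.*

**Proof.** By a common rule, select in each game a joint action $c^*$ attaining $m$, and shares $w_i\in[v_i,1]$ with $w_1+w_2=m$. Such shares exist because $v_1+v_2\le m\le2$.

If all joint actions have been played by the end of iteration $K$, an *agreement* begins. It tells the players to play $c^*$. Whenever $c^*$ is indeed played, a player with $R_i(c^*)>w_i$ pays the excess to the other, and no other payments are prescribed. The agreement ends for good after the first iteration in which it is violated. When no agreement is in force, the players follow the algorithm of Section 4 and pay nothing.

If both comply, (1) holds with $w_1$ in place of $v_1$, and likewise for player 2. So $U_1+U_2\ge m-2K/t$ for $t\ge K$.

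Now let player 1 use any policy. For $s>K$, put $D_s=0$ if the agreement is in force at the start of iteration $s$, and $D_s=B_s(a_s,b_s)-w_1$ otherwise. By (2) and $v_1\le w_1$, the conditional expectation of $D_s$ is at most $0$.

An iteration in which the agreement is kept gives player 1 exactly $w_1$. The iteration in which it is violated, if any, gives at most $1$. In all other iterations player 1 receives no payment, and we account for first plays as before. Its total utility is therefore at most

$$t\,U_1(\pi,\rho,t)+K+1+\sum_{s=K+1}^tD_s .$$

Taking expectations gives (E2), and Lemma A.1 with $C=K+1$ gives (E3). The horizon of that lemma serves for all three conditions. □

## 6. Discussion

The proof is short for two reasons:

1. The comparison in (2) is made directly with the Nash action $y^*$. One line therefore covers both equilibrium play and punishment, and player 2 never has to ask whether a deviation has occurred.
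2. The first-play payoffs in (3) cancel against the exploration payoffs in (1). It therefore does not matter when, or with what probability, an unknown entry is revealed.

The bounds improve as well. The horizon chosen in Appendix A of [5] grows at least as fast as $k^8/\varepsilon^4$. Here $k^2/\varepsilon$ suffices for expected payoffs, and the term involving $\delta$ does not depend on $k$.

### 6.1. Related work

The closest work is [5] itself. The definitions, the existence statements in Theorems 1 and 2, and the initial pass through the joint actions come from there. So does the punishment: minimizing against a table with zeros in the unknown entries is their R-max rule [4], written in terms of the deviator's payoffs. Our algorithm differs from theirs in dropping the trigger that starts the punishment. Our contribution lies mainly in the analysis.

That analysis also has predecessors. Acting on an optimistic model and charging its errors to the entries actually played is a standard method for bounding regret. It is applied to unknown matrix games with noisy payoffs by O'Donoghue, Lattimore and Osband [10, Theorem 1], and in the safety guarantee of Tossou et al. [11]. Inequalities (2) and (3) are a noiseless form of this method, combined with the two points above.

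One could also build an ELE by attaching a trigger to one of those algorithms, or to an adversarial bandit algorithm such as Exp3 [2]. That route needs a regret theorem, proved through confidence bounds or importance-weighted estimates and made valid at every horizon. It also needs separate treatment of deviations during and after exploration. None of this is required here.

The fact that a Nash payoff is at least the minmax payoff, which underlies (2), is textbook material [7]. Supporting cooperation by reversion to a one-shot equilibrium, as in Section 5, goes back to Friedman [6].

Other work on equilibria of learning algorithms has different aims. Bajaj et al. [3] use the zero-filled table to protect fictitious play and regret matching against deviations, in the limit and under a condition on the game. Ashlagi, Monderer and Tennenholtz [1] study learning equilibria that survive temporary failures. Fudenberg and Yamamoto [8] prove ex-post folk theorems for games in which both the payoffs and the monitoring structure are uncertain.

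### 6.2. Multi-player games

For more than two players, Section 8.3 of [5] either assumes communication among the punishers or restricts the class of games so that deterministic punishment suffices. Inequality (2) needs neither assumption, because the mixed actions in a Nash equilibrium are already independent.

**Theorem 3.** *Under perfect monitoring and without communication, Theorem 1 holds for $p$ players, with $k^p$ in place of $k^2$.*

**Proof.** Let $K=k^p$. The players follow a list of all joint actions for $K$ iterations. Afterwards they play the selected equilibrium whenever every joint action has been played.

Otherwise some player departed from the list. Let $i$ be the lowest-numbered such player, and let $B_s$ be the zero-filled table of $i$'s payoffs. By a common rule, the others select a tuple $y_{-i}$ of independent mixed actions that minimizes $\max_aB_s(a,y_{-i})$. Such a tuple exists by compactness. They all see the same history, so they select the same tuple, and each plays its own component. Player $i$ is prescribed an arbitrary fixed action.

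If only one player deviates, only that player can be named $i$. The proofs of Claim 1 and Theorem 1 now apply to that player, with $y_s$ and $y^*$ read as tuples of the other players' mixed actions. □

This horizon is linear in the number of joint actions, and so polynomial in $k$ for fixed $p$. For $p>2$ the minimization is no longer a linear program, and we make no claim about its computational cost.

## Appendix A. From expected to actual payoffs

The following is a standard exponential-moment bound, made uniform in time by Ville's stopping argument [12].

**Lemma A.1.** *For $s>K$, let $D_s\in[-1,1]$ be determined by the first $s$ iterations and have conditional expectation at most $0$ given the first $s-1$. Let $\varepsilon,\delta\in(0,1)$ and $C\ge K$. Then with probability at least $1-\delta$,*

$$C+\sum_{s=K+1}^tD_s\le\varepsilon t\qquad\text{for all }t\ge \frac{2C}{\varepsilon}+\frac{4\ln(1/\delta)}{\varepsilon^2}.$$

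**Proof.** Let $\eta=\varepsilon/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{\eta D_s}$ is at most $1+\eta^2\le e^{\eta^2}$. Hence

$$W_t=\exp\Bigl(\eta\sum_{s=K+1}^t(D_s-\eta)\Bigr)$$

is a non-negative supermartingale with $W_K=1$. Freeze it when it first reaches or exceeds $1/\delta$. The frozen process still has expectation at most $1$. By Markov's inequality, the probability of freezing by any given time is at most $\delta$, and hence so is the probability of ever freezing.

If it never freezes, then for all $t\ge K$,

$$C+\sum_{s=K+1}^tD_s\le \frac{\varepsilon t}{2}+C+\frac{2\ln(1/\delta)}{\varepsilon}.$$

In the stated range of $t$, the right-hand side is at most $\varepsilon t$. □

The lemma also gives (E1) for actual payoffs. Under $(\pi,\rho)$, take $C=K$ and $D_s=v_1-R_1(a_s,b_s)$. With probability at least $1-\delta$, player 1's actual average payoff is then at least $v_1-\varepsilon$ for all $t\ge T$.
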